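# Solving the traveling salesman problem on symmetric Baki matrices without knowing the node numbering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baki's condition guarantees an optimal pyramidal tour when the nodes are suitably numbered. We ask whether the numbering has to be known, and show that for symmetric matrices it does not. The subtour relaxation is exact on every symmetric matrix satisfying the condition, and an optimal tour can be found in polynomial time after an unknown renumbering. The relaxation is also exact on symmetric Demidenko matrices. It is not exact on all asymmetric matrices satisfying Baki's condition.

MSC: 90C27

Keywords: Traveling salesman problem; Pyramidal tour; Subtour relaxation; Polynomial time algorithm

## 1. Introduction

An instance of the traveling salesman problem (TSP) consists of a node set \(N=\{1,\dots,n\}\) and a cost matrix \(C\), and asks for a cheapest tour through \(N\).

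The problem is NP-hard, but many special cases are polynomially solvable; see [3] for a survey. In several of them some optimal tour is *pyramidal*: it visits nodes in increasing order from 1 to \(n\) and returns in decreasing order. A cheapest pyramidal tour can be computed in \(O(n^2)\) time. Classical sufficient conditions, such as those of Demidenko [7] and van der Veen [15], are systems of linear inequalities. Baki [1] gave a condition of another kind, which compares the costs of optimal pyramidal paths and can be tested in \(O(n^4)\) time. His class contains the van der Veen matrices and, up to reversal of the numbering, those of Baki and Kabadi [2].

Each of these conditions refers to a numbering of the nodes, which an instance need not supply. The usual remedy is to recover the numbering. Çela, Deineko and Woeginger [4] do so for symmetric Demidenko matrices. Deineko, Klinz and Woeginger [8] do so for a bipartite version of the van der Veen condition, given the bipartition. We know of no such result for Baki's class, and we ask a different question: *can its instances be solved without the numbering?*

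For symmetric matrices the answer is yes. We first show that the subtour relaxation [6], whose value is the Held–Karp bound [10], has no gap on these matrices. This gives the optimal cost. It does not by itself give a tour, since the relaxation may also have fractional optimal vertices. We then show how to obtain an optimal tour in polynomial time. The algorithm is robust in the sense of Raghavan and Spinrad [14]: on any symmetric input, it returns an optimal tour or correctly reports that no numbering satisfies the condition.

Exactness of the relaxation for Kalmanson matrices, a subclass of the symmetric Demidenko matrices, follows from their decomposition into cuts [5]. We have not found it in the literature for the Baki, van der Veen or symmetric Demidenko classes. Our proofs use three known ideas: building a tree metric from \(2n-3\) prescribed distances [12], bounding tours by a packing of cuts [11], and dynamic programming over the small cuts of a fractional solution [16].

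Section 2 fixes the notation, and Section 3 contains the two main theorems. Section 4 treats Demidenko matrices and gives examples. One of them shows that exactness fails for asymmetric matrices, for which our question remains open. Appendix A proves a lemma used by the algorithm.

## 2. Notation and definitions

We assume \(n\ge4\) and ignore diagonal entries. A path from \(u\) to \(v\) is denoted by \([u,v]\). It is *pyramidal* if its nodes first increase and then decrease. The cost of a path \(\mu\) is \(C(\mu)\). We write \(i\equiv j\) if \(i\) and \(j\) have the same parity.

**Definition 1** (the condition of [1, Theorem 1]). \(C\) is a *Baki matrix* if the following holds for all \(3\le p<x\le n\), all distinct \(a,b<p\), and both choices of \((u,v)\) with \(\{u,v\}=\{p-1,p\}\). For every pyramidal Hamiltonian path \(\mu=[a,b]\) on \(\{a,b\}\cup\{p+1,\dots,x\}\), there is a pyramidal Hamiltonian path \(\mu'=[u,v]\) on \(\{p-1,\dots,x\}\) with
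\[
C(\mu')-C(u,v)\le C(\mu)-C(a,b).
\]

Except in Example 3, all matrices are symmetric. The *subtour relaxation* \(\mathrm{LP}(C)\) minimizes \(\sum_e C(e)y_e\) subject to
\[
y\ge0,\qquad y(\delta(\{v\}))=2\quad(v\in N),\qquad y(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq N),
\]
where \(\delta(S)\) is the set of edges with exactly one end in \(S\).

Matrices with entries \(C(i,j)\) and \(C(i,j)-\pi_i-\pi_j\) are *equivalent*. Equivalence preserves Definition 1, the optimal tours, the optimal solutions of the relaxation, and the difference between the two optimal values. Every matrix is equivalent to a *normalized* one, in which \(C(k-1,k)=0\) for all \(k\).

An edge \((i,k)\) with \(k\ge i+2\) is *long*. In a pyramidal Hamiltonian path \([i,i+1]\) on \(\{i,\dots,x\}\), where \(x\ge i+2\), the long edges form a chain
\[
(i_0,i_1+1),\ (i_1,i_2+1),\ \dots,\ (i_{q-1},i_q+1),\qquad i=i_0<i_1<\dots<i_q=x-1.
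\]
Every such chain arises from one of these paths. A pyramidal tour is such a path with \(i=1\) and \(x=n\), closed by the edge \((1,2)\). Let \(D(i,x-1)\) be the least cost of a chain of this form, and put \(D(i,i)=0\).

Applying Definition 1 to the path \((a-k-(k+1)-\dots-j-b)\) in a normalized Baki matrix gives
\[
C(a,k)+C(b,j)-C(a,b)\ \ge\ D(k-2,j-1)\qquad(a\ne b;\ \ a,b\le k-2;\ \ k\le j).\tag{1}
\]
Here it suffices that \(C(i-1,i)=0\) for \(k-1\le i\le j\).

## 3. Solving symmetric instances without the numbering

Let \(C\) be normalized and put \(\lambda(i)=D(1,i)\). A cheapest pyramidal tour costs \(\lambda(n-1)\). Define
\[
r(i,k)=C(i,k)+\lambda(i)-\lambda(k-1)\quad(i<k),\qquad s_m=\lambda(m-1)-\lambda(m+1)\quad(2\le m\le n-2).
\]
Since \(\lambda(k-1)=\min_{i\le k-2}\{\lambda(i)+C(i,k)\}\),
\[
r\ge0,\quad\text{and for each }k\ge3\text{ there is }i\le k-2\text{ with }r(i,k)=0.\tag{2}
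\]

**Lemma 1.** *Let \(C\) be a normalized symmetric Baki matrix with \(s_m>0\). Then \(r(m,m+2)=0\), and \(r(b,j)\ge r(b,m)+s_m\) for all \(b<m\) and \(j\ge m+2\).*

**Proof.** Let \(b<m\). Inequality (1) with \(a=m\) and \(k=j=m+2\) gives \(C(b,m+2)\ge C(b,m)\). Hence \(r(b,m+2)\ge r(b,m)+s_m>0\). By (2), \(r(m,m+2)=0\), that is, \(C(m,m+2)=\lambda(m+1)-\lambda(m)\).

Now apply (1) with \(a=m\), \(k=m+2\) and any \(j\ge m+2\). As \(D(m,j-1)\ge\lambda(j-1)-\lambda(m)\), we get
\[
C(b,j)-C(b,m)\ge\lambda(j-1)-\lambda(m+1),
\]
which is the second assertion. \(\square\)

We next build a weighted tree with leaf set \(N\) and distance function \(d\). Its edges are called *links*. Put \(\varepsilon_k=\lambda(k-1)-\lambda(k-2)\) and fix \(L>4\max_i|\lambda(i)|\). Start with a link of length \(L\) between leaves 1 and 2. For \(k=3,\dots,n\):

- let \(z_k\) be the point on the path from \(k-1\) to \(k-2\) at distance \((L-\varepsilon_k)/2\) from \(k-1\);
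- join leaf \(k\) to \(z_k\) by a new link of length \((L+\varepsilon_k)/2\).

Inductively \(d(k-1,k)=L\), so each \(z_k\) is an interior point of its path. Twice the total length of the tree is \(nL+\lambda(n-1)\).

Put \(T(i,j)=d(i,j)-L\). Then \(T(k-1,k)=0\) and \(T(k-2,k)=\varepsilon_k\). A point \(z\) on the path between leaves \(u\) and \(v\) satisfies
\[
d(b,z)=\max\{d(b,u)-d(u,z),\ d(b,v)-d(v,z)\}\tag{3}
\]
for every leaf \(b\). Therefore
\[
T(b,k)=\max\{T(b,k-1)+\varepsilon_k,\ T(b,k-2)\}\qquad(b<k-2).\tag{4}
\]

**Theorem 1.** *If \(C\) is a symmetric Baki matrix, then a cheapest pyramidal tour is an optimal solution of \(\mathrm{LP}(C)\). If \(C\) is also normalized, then \(C\ge T\), and every optimal solution \(y\) has the following properties:*

*(i) \(C(e)=T(e)\) whenever \(y_e>0\);*

*(ii) \(y(\delta(S))=2\) whenever \(S\) is the set of leaves on one side of a link.*

**Proof.** We may assume that \(C\) is normalized. Put \(\rho(i,k)=T(i,k)+\lambda(i)-\lambda(k-1)\). Then \(\rho(b,b+1)=\rho(b,b+2)=0\), and (4) becomes
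\[
\rho(b,k)=\max\{\rho(b,k-1),\ \rho(b,k-2)+s_{k-2}\}.
\]
We show by induction on \(k\) that
\[
\rho(b,k)\le r(b,j)\qquad(b<k\le j).\tag{5}
\]
For \(k\le b+2\) this follows from (2). For larger \(k\), the induction hypothesis bounds the first term of the maximum, and also the second if \(s_{k-2}\le0\). If \(s_{k-2}>0\), the hypothesis and Lemma 1 give
\[
\rho(b,k-2)+s_{k-2}\le r(b,k-2)+s_{k-2}\le r(b,j).
\]
Taking \(j=k\) in (5) yields \(C\ge T\).

For a link \(f\), let \(\ell_f>0\) be its length and \(S_f\) the set of leaves on one side. Every feasible \(y\) has \(\sum_e y_e=n\), so
\[
\sum_e C(e)y_e=\sum_e\bigl(C(e)-T(e)\bigr)y_e+\sum_f\ell_f\,y(\delta(S_f))-nL\ \ge\ 2\sum_f\ell_f-nL=\lambda(n-1).
\]
A cheapest pyramidal tour attains this bound, and equality forces (i) and (ii). \(\square\)

The relaxation ignores the numbering, so Theorem 1 gives the optimal cost of a renumbered instance. To find a tour, we use the following algorithm, which also ignores the numbering.

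**Step 1.** Compute an optimal solution \(y^*\) of \(\mathrm{LP}(C)\). List the *tight* sets, namely those \(S\) with \(y^*(\delta(S))=2\). Compute the graph \(H\) of all edges that are positive in at least one optimal solution.

**Step 2.** For nodes \(p,q\), possibly equal, and a number \(\theta\), let \(E(p,q,\theta)\) consist of the edges of \(H\) that avoid \(p,q\) and whose ends can be named \(u,v\) so that
\[
C(p,u)+C(q,v)-C(u,v)=\theta.
\]
List the *basic* sets. These are the tight sets, together with the node sets of components of all graphs obtained from \(H\) by deleting the nodes of at most eight tight sets and the edges of at most two sets \(E(p,q,\theta)\).

**Step 3.** Let \(\mathcal F_0\) consist of the sets that can be formed from at most 23 basic sets by unions and differences. For \(W\in\mathcal F_0\), \(w\notin W\) and a number \(\theta\), consider the graph on \(W\) whose edges \(uv\) satisfy
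\[
C(w,u)+C(w,v)-C(u,v)>\theta.
\]
Order its components \(W_1,W_2,\dots\) arbitrarily. Let \(\mathcal F\) consist of \(\mathcal F_0\) and all sets \(W_1\cup\dots\cup W_i\) obtained in this way.

**Step 4.** Call a path *admissible* if it is a single node, or if its node set is in \(\mathcal F\) and it consists of two admissible paths joined by an edge. Find a cheapest tour obtained by closing an admissible Hamiltonian path on \(N\). Return it if its cost equals the value of \(\mathrm{LP}(C)\). If there is no such tour of that cost, report failure.

**Theorem 2.** *On every symmetric rational matrix, the algorithm runs in polynomial time, and any tour it returns is optimal. If some renumbering of the matrix is a Baki matrix, the algorithm returns a tour.*

The proof needs a closer look at the tree. Passing to an equivalent matrix only shifts the numbers \(\theta\) in Steps 2 and 3. For the analysis we may therefore take \(C\) to be a normalized Baki matrix. Fix a cheapest pyramidal tour \(\tau\). By Theorem 1, its edges belong to \(H\).

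Let \(z\) be an internal vertex of the tree. The *branches* at \(z\) are the leaf sets of the components left by deleting \(z\). By Theorem 1(ii), each branch is tight and is the node set of a subpath of \(\tau\). The smallest node of a branch is called *first*. A branch is *inner* if it contains neither 1 nor \(n\). An inner branch lies on one of the two increasing paths from 1 to \(n\) that make up \(\tau\).

**Lemma 2.** *There is an interval \(J=\{\alpha+1,\dots,\beta\}\) such that \(1,\dots,\alpha\) lie in one branch and \(\beta,\dots,n\) lie in one branch. Each \(k\in J\) lies in a different branch from \(k-1\), and either is first or lies in the branch of \(k-2\).*

**Proof.** Let \(P_k\) be the tree path between \(k-1\) and \(k\). For \(k\ge3\), it consists of the link added at step \(k\) and the part of \(P_{k-1}\) from \(z_k\) to \(k-1\). Thus a point lies on \(P_k\) at the step that creates it, and afterwards lies on \(P_k\) only if it lies on \(P_{k-1}\). So \(J=\{k:z\in P_k\}\) is a nonempty interval, and \(k-1,k\) lie in different branches exactly when \(k\in J\). In particular, \(\alpha+1\) is first.

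For any other \(k\in J\), the point \(z\) lies between \(z_k\) and \(k-1\). If \(z=z_k\), then \(k\) is first. Otherwise the path from \(k-2\) to \(k\) avoids \(z\). \(\square\)

Every inner branch is therefore a set \(\{g,g+2,\dots,g+2t\}\subseteq J\). Put \(h(u)=d(u,z)\) and
\[
A(u,v)=C(u,v)+L-h(u)-h(v)=\bigl[C(u,v)-T(u,v)\bigr]+\bigl[d(u,v)-h(u)-h(v)\bigr].
\]
The matrix \(A\) is equivalent to \(C\), and \(A(k-1,k)=0\) for \(k\in J\). Theorem 1 gives two further facts.

**(A1)** If \(u,v\) lie in different branches, then \(A(u,v)\ge0\), with equality when \(uv\in H\).

**(A2)** If \(u,v\) lie in the same branch and \(uv\in H\), then \(A(u,v)<0\).

For distinct \(u,v\in J\), write \(u\sim v\) if \(A(u,v)\le0\). Call \(k\in J\) a *break* if, for some \(b\in J\), it is the smallest node greater than \(b\) with \(b\not\sim k\). Let \(X(k)\) be the union of the inner branches whose first nodes are at least \(k\). The next lemma is proved in Appendix A.

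**Lemma 3.** *If \(k\) is a break, then \(X(k)\) is a union of at most eight basic sets.*

Lemma 3 says that the algorithm sees the hidden order at each break. We shall show that between breaks the order hardly matters.

**Proof of Theorem 2.** The relaxation is solvable in polynomial time [9], and \(H\) is found by maximizing each variable over the optimal face. The tight sets are the sides of the minimum cuts for the weights \(y^*\). There are \(O(n^2)\) of them, and they can be listed in polynomial time [13]. Once the other choices in Step 2 or 3 are fixed, varying \(\theta\) gives only \(O(n^2)\) outcomes. Hence \(\mathcal F\) can be listed in polynomial time.

A cheapest admissible path for each set and each pair of ends is found by dynamic programming in order of increasing set size. A returned tour meets a lower bound and is therefore optimal.

Now let \(C\) and \(\tau\) be as above. Call the node set of a subpath of \(\tau\) avoiding node 1 *good* if it has an admissible Hamiltonian path with the same ends and cost as that subpath. The empty set also counts as good. We show by induction that, for each link, the set \(B\) of leaves on the side away from 1 is good. For \(B=N\setminus\{1\}\) this proves the theorem, since \(N\in\mathcal F\).

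A single leaf is good. Otherwise let \(z\) be the end of the link away from 1. Then \(B\) is the union of the branches at \(z\) that avoid 1, and these are good by induction. Let \(B_n\) be the branch containing \(n\) if \(n\in B\), and the empty set otherwise. Put
\[
Y(k)=X(k)\cup B_n.
\]
Each nonempty \(Y(k)\) is the node set of a subpath of \(\tau\). (If \(n\notin B\), all of \(B\) lies on one increasing path.) Also \(Y(\alpha+1)=B\), and \(Y(\beta+1)=B_n\) is good.

List \(\alpha+1\), the breaks and \(\beta+1\) in increasing order. It suffices to show, for consecutive members \(k<k'\), that \(Y(k)\) is good if \(Y(k')\) is. Each of \(X(k)\) and \(X(k')\) is formed from at most eight basic sets. This follows from Lemma 3, together with \(X(\alpha+1)=B\setminus B_n\) and \(X(\beta+1)=\emptyset\).

There is no break strictly between \(k\) and \(k'\), so \(u\sim v\) whenever \(k\le u<v<k'\). By (A1),
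\[
A(u,v)=0\quad\text{if }k\le u,v<k'\text{ and }u,v\text{ lie in different branches.}\tag{6}
\]
The branches in \(Y(k)\setminus Y(k')\) form two sequences \(Q_1,Q_2\), possibly empty, along the two increasing paths of \(\tau\). In each sequence, every branch but the last lies within \(\{k,\dots,k'-1\}\). Call the initial branch and the last two branches of each sequence *fixed*, and the others *free*. Let \(W\) be the union of the free branches. There are at most six fixed branches, so \(W\in\mathcal F_0\).

Suppose \(W\ne\emptyset\), and say that \(Q_1\) has a free branch. Choose \(w\) in the initial branch of \(Q_1\). By (6), for distinct \(u,v\in W\),
\[
C(w,u)+C(w,v)-C(u,v)=2h(w)-L-A(u,v).
\]
For \(\theta=2h(w)-L\), the components in Step 3 are thus exactly the free branches, by (A1) and (A2). Join their admissible paths in the order chosen in Step 3. This gives an admissible path on \(W\).

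Remove the free branches from both sequences, close the gaps, and insert this path after the initial branch of \(Q_1\). By (6), every edge between branches that is removed or added has \(A\)-cost zero. The path on \(Y(k)\) keeps its ends and its \(A\)-cost, and hence its \(C\)-cost.

Whether or not \(W\) is empty, now use the admissible paths on \(Y(k')\) and on the fixed branches. The resulting path on \(Y(k)\) is built from the one on \(Y(k')\) by attaching the fixed branches and \(W\), one at a time, at its ends. Every intermediate node set is formed from at most \(8+8+1+6=23\) basic sets. So the path is admissible and \(Y(k)\) is good. \(\square\)

The degree of the polynomial in Theorem 2 is large, but Steps 2–4 are needed only on the boundary of the class. If \(C\) is an interior point of the set of symmetric Baki matrices, every optimal vertex of \(\mathrm{LP}(C)\) is already a tour. Indeed, a small perturbation makes that vertex the unique optimum, and Theorem 1 applies to the perturbed matrix.

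## 4. Examples and relationships with other classes

Van der Veen matrices are symmetric Baki matrices [1, Section 4], so both theorems apply to them. A symmetric matrix is a *Demidenko matrix* if
\[
C(i,j)+C(k,l)\le C(i,k)+C(j,l)\qquad(i<j<k<l).
\]
This class is handled by changing the direction in which \(z_k\) is chosen.

**Theorem 3.** *If \(C\) is a symmetric Demidenko matrix, then a cheapest pyramidal tour is an optimal solution of \(\mathrm{LP}(C)\).*

**Proof.** Equivalence preserves the condition, so let \(C\) be normalized. Build the tree with the same lengths as before, but choose \(z_k\) on the path from \(k-1\) to 1. Inductively \(d(1,k)=L+\lambda(k-1)\), so \(z_k\) is again an interior point of its path. The total length is unchanged.

Define \(T\) and \(\rho\) from this tree. Then \(\rho(1,k)=\rho(k-1,k)=0\), and (3) gives
\[
\rho(b,k)=\max\{\rho(b,k-1),\ s_b+\dots+s_{k-2}\}\qquad(1<b<k-1).
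\]
The Demidenko inequality for \(i<m<m+1<j\) reads
\[
r(i,m+1)+r(m,j)\ge r(i,m)+r(m+1,j)+s_m.
\]
By (2) we may choose \(i\) with \(r(i,m+1)=0\). Hence \(r(m,j)\ge r(m+1,j)+s_m\) for \(2\le m\le j-2\). Summing gives \(r(b,j)\ge s_b+\dots+s_{k-2}\) whenever \(1<b<k-1\) and \(k\le j\). So (5) holds by induction, and the rest of the proof of Theorem 1 applies. \(\square\)

**Example 1.** Baki [1] gives the following member of his class, which satisfies none of the earlier conditions he lists:
\[
\begin{pmatrix}
0&9&6&22&6&54\\ 9&0&15&13&9&46\\ 6&15&0&28&10&61\\ 22&13&28&0&20&32\\ 6&9&10&20&0&52\\ 54&46&61&32&52&0
\end{pmatrix}.
\]
Normalizing with \(\pi=(0,9,6,22,-2,54)\) gives \(\lambda=(0,0,-18,-12,-56)\). The normalized matrix exceeds the matrix \(T\) of Section 3 by \(2,2,1,1\) on the edges \((1,5),(2,5),(2,6),(3,6)\), and equals it elsewhere. The relaxation has value \(2\sum_i\pi_i-56=122\), which is the cost of the tour \((1-2-4-6-5-3-1)\).

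**Example 2.** The inequality \(C\ge T\) of Section 3 can be tested in \(O(n^2)\) time by (4), and it alone implies exactness. It cannot replace Baki's condition in Theorem 2 unless P = NP. To see this, take any graph with a Hamiltonian path and add a node adjacent to all others. Give cost 0 to edges and cost 1 to non-edges. Number the new node 1 and the others along the path. Then \(\lambda=0\) and \(C\ge T=0\), yet an optimal tour reveals a Hamiltonian path.

**Example 3.** Consider the asymmetric matrix
\[
\begin{pmatrix}0&0&0&1\\0&0&0&0\\1&0&0&0\\1&1&0&0\end{pmatrix}.
\]
Inserting node 4 into the arcs \((1,2),(2,1),(2,3),(3,2)\) costs \(2,1,0,1\), respectively, so this is a Baki matrix. A tour of cost 0 would have to contain \((4-3-2-1)\), but \(C(1,4)=1\). Hence the optimal cost is 1.

Give weight \(1/2\) to each arc of the cycles \((1-2-1)\), \((3-4-3)\) and \((1-3-2-4-1)\). Weight 1 enters and leaves each node, and weight at least 1 leaves each nonempty proper subset. This solution of the directed subtour relaxation costs \(1/2\). So symmetry cannot be dropped from Theorem 1.

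## Appendix A

We prove Lemma 3, keeping the notation introduced before it.

**Claim 1.** *The following statements hold whenever the nodes named lie in \(J\).*

*(i) If \(b<v\le j\), \(v\equiv j\) and \(b\sim j\), then \(b\sim v\).*

*(ii) Let \(g\) be first, and let \(a,b\le g-2\) be distinct, with \(a\sim g\) and \(b\sim g\). Then \(a\sim b\). If \(a,b\) lie in different branches, then also \(g-2\sim g\).*

*(iii) Let \(g\) not be first. Then \(g-2\sim g\) if \(g-2\in J\), and \(g-1\sim g+1\) if \(g+1\in J\).*

*(iv) If \(b<m\), \(m\sim m+2\), and \(b\sim g\) for some first node \(g\ge m+2\), then \(b\sim m\).*

**Proof.** The matrix \(A\) is a Baki matrix that vanishes on consecutive nodes of \(J\), so we may apply (1) to it within \(J\). With \(j=k\), this gives
\[
A(a,k)+A(b,k)\ge A(a,b)+A(k-2,k)\qquad(a\ne b;\ \ a,b\le k-2).\tag{7}
\]

(i) Taking \(a=k-2\) in (7) gives \(A(b,k)\ge A(b,k-2)\) for \(b<k-2\). Apply this repeatedly.

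(ii) By (7), \(A(a,b)+A(g-2,g)\le0\). By (A1), the second term is nonnegative, and so is the first if \(a,b\) lie in different branches.

(iii) The construction of the tree gives
\[
d(m+1,z_{m+2})-d(m+1,z_{m+1})=s_m/2.
\]
If \(s_m>0\), Lemma 1 gives \(C(m,m+2)=T(m,m+2)\), and hence \(A(m,m+2)\le0\).

Since \(g\) is not first, \(z\) lies strictly between \(z_g\) and \(g-1\). If \(g-2\in J\), then \(z\) also lies between \(z_{g-1}\) and \(g-2\). Thus
\[
d(g-1,z_{g-1})\le d(g-1,z)<d(g-1,z_g),
\]
and \(s_{g-2}>0\). If \(g+1\in J\), then \(z\) lies between \(z_{g+1}\) and \(g\). Thus \(d(g,z_g)<d(g,z)\le d(g,z_{g+1})\), and \(s_{g-1}>0\).

(iv) If \(g\equiv m\), use (i). Otherwise, by (i), we may take \(g\) to be the smallest first node with \(g\ge m+3\) and \(g\not\equiv m\). Then \(g-3\sim g-1\). This is the hypothesis if \(g=m+3\), and otherwise follows from (iii) applied to \(g-2\). Inequality (1) with \(a=g-3\), \(k=g-1\) and \(j=g\) gives
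\[
A(g-3,g-1)+A(b,g)-A(b,g-3)\ \ge\ \min\{A(g-3,g-1)+A(g-2,g),\ A(g-3,g)\}.
\]
Since \(g\) is first, \(A(g-2,g)\) and \(A(g-3,g)\) are nonnegative. As \(A(g-3,g-1)\le0\), the minimum is at least \(A(g-3,g-1)\). Hence \(b\sim g-3\), and (i) gives \(b\sim m\). \(\square\)

**Claim 2.** *Let \(k\in J\). In each of the following cases, \(X(k+2)\) is a union of at most four basic sets:*

*(a) \(k-2\in J\) and \(k-2\not\sim k\);*

*(b) \(k\) is a break, \(k+2\in J\), \(k-2\sim k\) and \(k\sim k+2\).*

**Proof.** The numerals (i)–(iv) refer to Claim 1. Delete from \(H\) the at most five branches that meet \(\{1,n,k-1,k,k+1\}\). By Lemma 2, every remaining branch is either *low*, with all nodes at most \(k-2\), or *high*, with all nodes at least \(k+2\). The high nodes form \(X(k+2)\), which consists of at most two subpaths of \(\tau\).

We shall delete at most three more branches, none of them high, and at most two sets \(E(p,q,\theta)\). This will remove every edge between a low node and a high node, but at most two edges of \(\tau\) between high nodes. Then \(X(k+2)\) is a union of at most four components, as required.

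Write \(E(p,q)=E(p,q,h(p)+h(q)-L)\). Its defining equation is
\[
A(p,u)+A(q,v)-A(u,v)=0.
\]
Suppose the branches of \(p\) and \(q\) have been deleted. By (A1) and (A2), a remaining edge \(uv\) satisfies this equation exactly when \(p\sim u\), \(q\sim v\), and \(u,v\) lie in different branches.

*Case (a).* By (iii), \(k\) is first. By (ii), all nodes \(a\le k-2\) with \(a\sim k\) lie in one branch. Delete that branch if it exists. By (i), every remaining low node \(w\) satisfies
\[
w\not\sim m\quad\text{for all }m\in J\text{ with }m\ge k,\ m\equiv k.\tag{8}
\]
If no edge joins a low node to a high node, we are done. Otherwise choose a remaining low node \(p\) and a high node \(v^*\) with \(p\sim v^*\) and \(v^*\) as large as possible. Delete the branch of \(p\) and the set \(E(p,p)\).

Let \(wv\in H\), where \(w\) is a remaining low node and \(v\) is high. By (8), \(v\equiv v^*\), so \(p\sim v\) by (i). Also by (i), both \(p\) and \(w\) are related by \(\sim\) to the first node of the branch of \(v\). Hence \(p\sim w\) by (ii), and \(wv\) has been deleted.

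Now let \(uv\), with \(u<v\), be a deleted edge of \(\tau\) between high nodes. Then \(p\sim u\) and \(p\sim v\), so \(u\equiv v\equiv v^*\not\equiv k\) and \(v\le v^*\). In particular, \(uv\) is long. The only smaller neighbor of \(v\) on \(\tau\) is \(u\), which lies in another branch. So \(v\) is first.

Let \(g\) be the first node of the branch of \(v^*\), so that \(p\sim g\). Let \((v-1,j)\) be the next long edge in the chain of \(\tau\), which exists because \(v<n\). We claim that
\[
v=g\quad\text{or}\quad j>\beta.
\]
Each alternative holds for at most one edge \(uv\), because the upper ends increase along the chain. So the claim completes this case.

Suppose instead that \(g\ge v+2\) and \(j\in J\). By (8), \(p\not\sim v-1\), so (iv) gives \(v-1\not\sim v+1\). Since \(v-1\sim j\), statement (i) forces \(j\equiv v\) and \(v-1\sim v+2\). Also \(p\sim v+2\), by (i). There are two possibilities.

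- If \(v+2\) is first, then (ii) gives \(p\sim v-1\).
- If \(v+2\) is not first, then \(g\ge v+4\), and (iii) gives \(v+1\sim v+3\). By (iv), \(p\sim v+1\).

Both contradict (8).

*Case (b).* Choose \(b\in J\) such that \(k\) is the smallest node greater than \(b\) with \(b\not\sim k\). Since \(k-1\sim k\) and \(k-2\sim k\), we have \(b\le k-3\), and so \(b\sim b+2\). Delete the branch of \(b\).

No high node \(v\) satisfies \(b\sim v\). Otherwise (i) gives \(b\sim g\) for the first node \(g\ge k+2\) of its branch, and (iv) with \(m=k\) gives \(b\sim k\).

On the other hand, suppose \(w\sim v\) for a remaining low node \(w\) and a high node \(v\). Then \(w\sim b\). For \(w>b\), this follows from the choice of \(b\). For \(w<b\), it follows from (i) and from (iv) with \(m=b\).

For each parity \(i\), consider the pairs \(p\sim v\) with \(p\) a remaining low node and \(v\) a high node of parity \(i\). If there are any, choose one with \(v\) largest and call its low node \(p_i\). After making these choices, delete the branch of each \(p_i\) and each set \(E(b,p_i)\).

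Let \(wv\in H\) join a remaining low node \(w\) to a high node \(v\) of parity \(i\). Then \(b\sim w\), and \(p_i\sim v\) by (i), so \(wv\) has been deleted. No edge between high nodes has been deleted, since neither of its ends is related to \(b\). \(\square\)

**Proof of Lemma 3.** Let \(k\) be a break, so that \(k-2\in J\). If \(k+2\notin J\), then \(X(k+2)\) is empty. Otherwise Claim 2(a) applies at \(k\) or at \(k+2\), or Claim 2(b) applies at \(k\). So \(X(k+2)\) or \(X(k+4)\) is a union of at most four basic sets. Adding at most four branches gives \(X(k)\). \(\square\)
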